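# Polynomial-Time Optimality Tests of Every Order for Irregular Inequality Constraints of Bounded Degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-dimensional nonlinear programs whose equality constraints are regular and whose inequality constraints need not satisfy any constraint qualification. From the first and second derivatives at a feasible point we define an integer $\delta$, the degeneracy. For fixed $\delta$ we give an algorithm, polynomial in the size of the problem and in $k$, which determines whether the derivatives of order at most $k$ force the point to be a local minimizer, exclude this, or leave it open. For fixed $\delta$ we also decide in polynomial time membership in the duals of the $k$th-order inner and outer approximations of the tangent cone at an irregular point. The exponent of the running time is $O(\delta)$. Unless the exponential time hypothesis fails, it cannot be improved to $o(\delta)$, even for $k=2$. As an application, in a generic smooth family of inequality-constrained problems with a fixed number of parameters, local optimality can be decided in polynomially many arithmetic operations at every feasible point and for every parameter value.

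**Key words.** tangent cone, irregular constraints, higher-order optimality conditions, critical multiplier, computational complexity

**AMS subject classifications.** 90C30, 90C46, 90C60, 14P10

## 1. Introduction

Consider the set

$$D=\{x\in\mathbb R^n\mid F(x)\le 0,\ G(x)=0\}\tag{1.1}$$

and the problem

$$\min\{f(x)\mid x\in D\},\tag{1.2}$$

where $f:\mathbb R^n\to\mathbb R$, $F:\mathbb R^n\to\mathbb R^m$ and $G:\mathbb R^n\to\mathbb R^l$ are of class $C^k$, $k\ge2$. We place the point of interest at the origin and discard inactive constraints, so that $F(0)=0$ and $G(0)=0$. *Throughout, $G'(0)$ is onto.* No regularity is required of the inequalities. The tangent cone $T_D$ consists of the vectors $h$ with $\operatorname{dist}(th,D)=o(t)$ as $t\to0+$.

When the Mangasarian–Fromovitz constraint qualification (MFCQ) fails, $T_D$ need not be given by linearization. Izmailov and Solodov [14] enclosed it between two cones built from second derivatives. They pointed out that evaluating the dual cone, which is what a primal-dual optimality condition requires, is very difficult in general. Second-order conditions were later extended to wider classes of irregular problems [2, 10], and higher-order conditions are also available [18].

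Such conditions quantify over directions or arcs in $\mathbb R^n$, so checking them by general algebraic methods takes time exponential in $n$. Some restriction on the problem is unavoidable, since testing local optimality is NP-hard [20]. We show that it is enough to bound one integer $\delta$, which depends only on first and second derivatives (Definition 2.4). It accounts for the corank of the Jacobian, the number of weakly active constraints, and the degeneracy of critical multipliers. The numbers of variables and constraints and the order of the test may all be large.

The results are as follows.

1. At an irregular point, the $k$th-order approximations of $T_D$ are determined by the classical second-order directions together with an explicit list of polynomial mappings in $O(\delta)$ variables (Theorem 3.2). For fixed $\delta$, membership in their dual cones is decidable in polynomial time (Theorem 3.3). The case $k=2$ covers the dual cone of [14] for constraints (1.1).
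2. For fixed $\delta$, everything that the derivatives of order at most $k$ imply about local optimality can be found in time polynomial in the size of the problem and in $k$ (Theorem 4.1).
3. In a generic smooth $p$-parameter family without equality constraints, this test is conclusive everywhere and is polynomial for fixed $p$ (Theorem 6.1).
4. The exponent $O(\delta)$ is optimal under the exponential time hypothesis (Theorem 6.2).

The dual cones are evaluated by an algorithm, not by a closed formula. Nonpolyhedral cones of constraints and irregular equalities are not treated. Section 5 compares the results with earlier work and gives examples.

We write $N=n+m+l$, $\varphi=\max_iF_i$, $\Gamma=(F,G)$, $A=F'(0)$, $B=G'(0)$ and $J=\Gamma'(0)$. The rows of $A$ are $A_i$, and $|\cdot|$ is the Euclidean norm or the cardinality of a set. In sections 2 and 3, $m\ge1$. The dual of a cone $T$ is $T^*=\{c\mid\langle c,h\rangle\ge0\ \forall h\in T\}$.

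The input of our algorithms is the list of nonzero Taylor coefficients of order at most $k$. We let $L\ge1$ bound its length. An *operation* is an arithmetic operation or a comparison of real numbers. For rational input of bit length $\ell$ we also count bit operations. The auxiliary results that we quote are stated in the appendix.

## 2. Tangent cone approximations and degeneracy

**Definition 2.1.** A sequence $x^j\to0$, $x^j\neq0$, is *$k$-admissible* for $h\ne0$ if $x^j/|x^j|\to h/|h|$ and $G(x^j)=o(|x^j|^k)$. Its *value* is $\limsup\varphi(x^j)/|x^j|^k$. The cone $T_k^+$ consists of all $h\neq0$ having a $k$-admissible sequence of nonpositive value. The cone $T_k^-$ consists of those having one of negative value.

These cones depend only on the Taylor polynomials of degree $k$. Since $B$ is onto, an admissible sequence can be moved onto $\{G=0\}$ by corrections of size $o(|x^j|^k)$, and this does not change its value. In particular,

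$$T_2^-\subset T_k^-\subset T_k^+.\tag{2.1}$$

**Proposition 2.2.** *We have $T_k^-\subset T_D\setminus\{0\}\subset T_k^+$. If $F$ and $G$ are analytic, the second inclusion is an equality for all large $k$. So is the first if, in addition, each point of $D$ near $0$ is a limit of points with $F<0$, $G=0$.*

*Proof.* The second inclusion is immediate. Let $h\in T_k^-$ with $|h|=1$, and let $\tilde\varphi$, $\tilde G$ be formed from the Taylor polynomials. For some $\beta>0$, the point $(0,h)$ is in the closure of the semialgebraic set

$$\{(t,\xi)\mid t>0,\ |\xi|=1,\ \tilde G(t\xi)=0,\ \tilde\varphi(t\xi)\le-\beta t^k\}.$$

By curve selection, this set contains points $(t,\xi(t))$ for all small $t>0$, with $\xi(t)\to h$. A correction of size $o(t^k)$ moves $t\xi(t)$ into $D$. Hence $h\in T_D$.

For analytic data, Lemma A.1 gives an exponent $a$ such that $\operatorname{dist}(x,D)^a=O(\max\{\varphi(x),0\}+|G(x)|)$ near $0$. For $k\ge a$, each direction in $T_k^+$ is therefore a limit of directions of points of $D$ tending to $0$. It is tangent by curve selection.

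Under the last assumption, fix a small closed ball $\mathcal O$ about $0$ and put

$$\chi(\varrho)=\inf_{x\in D\cap\mathcal O}\ \max\{-\varphi(x')\mid G(x')=0,\ |x'-x|\le\varrho\}.$$

This function is subanalytic. It is positive for $\varrho>0$, since finitely many open $\varrho$-balls centered at strictly feasible points cover $D\cap\mathcal O$. Hence $\chi(\varrho)\ge\varrho^b$ for some $b$ and all small $\varrho$. Taking $\varrho=|x|^2$ gives $T_D\setminus\{0\}\subset T_k^-$ for $k\ge2b$. □

For $y=(\lambda,\mu)\in\mathbb R^m\times\mathbb R^l$, let $H(y)=\sum_iy_i\Gamma_i''(0)$. Define

$$Y=\operatorname{Ker}J^{\mathsf T},\qquad \Lambda=\{y\in Y\mid\lambda\ge0\},\qquad C=\{h\mid Ah\le0,\ Bh=0\}.$$

Every nonzero $y\in\Lambda$ has $\lambda\ne0$, and MFCQ means that $\Lambda=\{0\}$. The next lemma is classical in substance [6, 19].

**Lemma 2.3.** *We have*

$$\begin{aligned}T_2^-&=\{h\in C\setminus\{0\}\mid H(y)[h]^2<0\ \ \forall y\in\Lambda\setminus\{0\}\},\\ T_2^+&=\{h\in C\setminus\{0\}\mid H(y)[h]^2\le0\ \ \forall y\in\Lambda\}.\end{aligned}$$

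*Proof.* Take a 2-admissible sequence for $h$ of nonpositive value. First-order expansion gives $h\in C$. For $y\in\Lambda$,

$$\tfrac12H(y)[x^j]^2=\langle y,\Gamma(x^j)\rangle+o(|x^j|^2)\le\Big(\sum_i\lambda_i\Big)\varphi(x^j)+o(|x^j|^2).$$

This proves both inclusions from left to right. Conversely, if $h$ belongs to one of the right-hand sides, the theorems of Motzkin and Farkas give $\xi$ with

$$A\xi+\tfrac12F''(0)[h]^2<0\ \ (\text{respectively, }\le0),\qquad B\xi+\tfrac12G''(0)[h]^2=0.$$

The points $th+t^2\xi$ give the required sequence. □

For $l=0$, the outer cone $H_2$ of [14] is thus $T_2^+\cup\{0\}$. At an irregular point, the inner cone $\bar H_2$ of [14] lies between $T_2^-$ and its closure, by the proof of Theorem 2.2 there. Hence $\bar H_2^*=(T_2^-)^*$.

We now define the degeneracy. For $y\in\Lambda$ and $V\subset\{1,\dots,m\}$, put

$$Z(y)=\{i\mid\lambda_i=0\},\qquad W=\bigcap_{y\in\Lambda}Z(y),\qquad X_V=\{h\mid Bh=0,\ A_ih=0\ \ \forall i\notin V\}.$$

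Since $\langle\lambda,Ah\rangle=0$ for $y\in\Lambda$ and $h\in C$, we have

$$C=\{h\in X_W\mid A_ih\le0\ \ \forall i\in W\}.\tag{2.2}$$

Let $\kappa(y)$ be the nullity of the quadratic form $H(y)$ restricted to $X_{Z(y)}$.

**Definition 2.4.** A multiplier $y\in\Lambda\setminus\{0\}$ is *critical* if the restriction of $H(y)$ to $X_V$ has positive nullity for some $V\subset W$. If $\Lambda\ne\{0\}$, the *degeneracy* $\delta$ is the least integer such that

$$\dim Y\le\delta,\qquad |W|\le\delta,\qquad |Z(y)|+\kappa(y)\le\delta\ \text{ for every critical }y.$$

If $\Lambda=\{0\}$, we set $\delta=\max\{1,\dim Y\}$.

This notion of criticality is a variant, without sign conditions, of the one used in the theory of Newton-type methods [15]. No bound on $\delta$ has to be supplied in advance, as the next lemma shows.

**Lemma 2.5.** *In $N^{O(\delta)}$ operations one can decide whether $\Lambda=\{0\}$ and compute $W$ and $\delta$.*

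*Proof.* Compute a basis of $Y$, and list the sign patterns of the functions $\lambda_i$ on $Y$ by Lemma A.2. This decides whether $\Lambda=\{0\}$. It also gives $W$ and the $N^{O(\delta)}$ possible sets $Z=Z(y)$.

If $\Lambda\ne\{0\}$, treat each pair $(V,Z)$ with $V\subset W$ separately. Write the restrictions of $H(y)$ to $X_V$ and $X_Z$ as symmetric matrices. List the joint sign patterns on $Y$ of the $\lambda_i$ and of the coefficients of the two characteristic polynomials. These patterns determine both nullities. There are $2^{|W|}N^{O(\delta)}$ pairs, and each costs $N^{O(\delta)}$ operations. □

## 3. Evaluation of the cones and their duals

In this section $\Lambda\ne\{0\}$, and $F$ and $G$ are replaced by their Taylor polynomials of degree $k$. Fix $c\in\mathbb R^n$ and $0\le\gamma<|c|$, and consider the open cone

$$U=\{h\mid\langle c,h\rangle>\gamma|h|\}.$$

We want to decide whether $T_k^\pm$ meets $U$. For $\gamma=0$, the intersection is empty exactly when $-c\in(T_k^\pm)^*$. For $\gamma$ close to $|c|$, the question is whether $T_k^\pm$ contains a direction close to $c$.

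We first construct the mappings on which the test is based. For $S\subset\{1,\dots,m\}$, let $\Gamma_S=(F_S,G)$, $J_S=\Gamma_S'(0)$ and $Y_S=\operatorname{Ker}J_S^{\mathsf T}$. Extension by zeros identifies $Y_S$ with a subspace of $Y$. Let $e$ have components $1$ in the positions of $F_S$ and $0$ in those of $G$. For $y\in Y_S$ and real $\nu,a,v$, consider the system

$$\Gamma_S'(x)^{\mathsf T}(y+\eta)+\nu x=ac,\qquad \Gamma_S(x)=ve\tag{3.1}$$

in the unknown $u=(x,\eta)$. Its left-hand side vanishes at $u=0$, and its linear part is the symmetric matrix

$$M(y,\nu)=\begin{pmatrix}H(y)+\nu\,\mathrm{Id}&J_S^{\mathsf T}\\ J_S&0\end{pmatrix}.$$

Given a set $I$ of indices of components of $u$, replace the $i$th equation of (3.1) by $u_i=\sigma_i$ for each $i\in I$. The new system has the form

$$M_I(y,\nu)u+\sum_{i=2}^kR_i(y,u)=b(\sigma),\qquad \sigma=(a,v,(\sigma_i)_{i\in I}).\tag{3.2}$$

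Here $b$ is linear, and $R_i$ is affine in $y$ and homogeneous of degree $i$ in $u$. Let $\Delta(y,\nu)$ and $M^\#(y,\nu)$ be the determinant and the adjugate of $M_I(y,\nu)$. When $\Delta\neq0$, the substitution $u=\Delta\omega$, $\sigma=\Delta^2s$ turns (3.2) into

$$\omega=M^\#\Big(b(s)-\sum_{i=2}^k\Delta^{i-2}R_i(y,\omega)\Big).\tag{3.3}$$

Comparing degrees in $s$ shows that (3.3) has a unique formal solution $\omega=\omega_1+\omega_2+\cdots$, where $\omega_j$ is homogeneous of degree $j$ in $s$ and polynomial in $(y,\nu)$.

**Definition 3.1.** For $m-|S|\le\delta$ and $|I|\le2\delta$, the *test mapping* $\Psi_{S,I}(y,\nu,s)$ is the $x$-part of $\Delta\,(\omega_1+\dots+\omega_k)$.

There are at most $(N+1)^{3\delta}$ test mappings. Each is a polynomial mapping into $\mathbb R^n$ in at most $3\delta+3$ variables.

**Theorem 3.2.** *Suppose that $\Lambda\neq\{0\}$ and $T_2^-\cap U=\emptyset$. Then $T_k^+\cap U\ne\emptyset$ if and only if the image of some test mapping contains a sequence of nonpositive value that is $k$-admissible for some $h\in U$. The same holds for $T_k^-$, with "negative" in place of "nonpositive."*

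*Proof.* Sufficiency is the definition. For necessity, let $\tilde x^j$ be $k$-admissible for a direction in $U$, with nonpositive (respectively, negative) value. We may assume that $G(\tilde x^j)=0$. We pass to subsequences without further mention.

*Step 1: extremal points.* Put $t_j=\langle c,\tilde x^j\rangle>0$. Choose $0<\varrho_1<\varrho_2$ with $|\tilde x^j|\le\varrho_1t_j$ and $\gamma\varrho_2<1$, and let

$$\Omega_j=\{x\mid G(x)=0,\ \langle c,x\rangle=t_j,\ |x|\le\varrho_2t_j\}.$$

On this compact set, $t_j/|c|\le|x|\le\varrho_2t_j$. Every limit of points of $\Omega_j/t_j$ lies in $U$. Since $T_2^-\cap U=\emptyset$, it follows that $\liminf t_j^{-2}\min_{\Omega_j}\varphi\ge0$. Also $\limsup t_j^{-2}\varphi(\tilde x^j)\le0$. Thus both $\min_{\Omega_j}\varphi$ and $\varphi(\tilde x^j)$ are $o(t_j^2)$.

Choose $\varepsilon_j\to0+$ such that their difference is at most $\varepsilon_j^2t_j^2$ in absolute value. Let $x^j$ minimize

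$$\varphi(x)+\varepsilon_j\max\{0,\ |x|^2-\varrho_1^2t_j^2\}$$

on $\Omega_j$. Comparison with $\tilde x^j$ gives

$$v_j:=\varphi(x^j)\le\varphi(\tilde x^j),\qquad v_j=o(t_j^2),\qquad |x^j|^2\le(\varrho_1^2+\varepsilon_j)t_j^2.\tag{3.4}$$

In particular, the constraint $|x|\le\varrho_2t_j$ is inactive at $x^j$ for large $j$. We may assume that $x^j/t_j\to h$ and that $S=\{i\mid F_i(x^j)=v_j\}$ does not depend on $j$. Then $h\in C\cap U$ and $\langle c,h\rangle=1$.

*Step 2: multipliers.* Since $Bh=0$ and $\langle c,h\rangle=1$, the vector $c$ and the rows of $B$ are linearly independent. The multiplier rule for the minimization in Step 1 therefore gives

$$\Gamma_S'(x^j)^{\mathsf T}y^j+\nu_jx^j=a_jc,\tag{3.5}$$

where $y^j=(\lambda^j,\mu^j)$, $\lambda^j\ge0$, $\sum_{i\in S}\lambda_i^j=1$ and $0\le\nu_j\le2\varepsilon_j$. By the same independence, $(\mu^j,a_j)$ is bounded. Let $y^j\to\bar y\ne0$.

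From $\Gamma_S(x^j)=v_je=o(t_j^2)$ we obtain

$$J_Sx^j=-\tfrac12\Gamma_S''(0)[x^j]^2+o(t_j^2)=O(t_j^2),\qquad \Gamma_S'(x^j)x^j=-J_Sx^j+o(t_j^2).$$

Taking the inner product of (3.5) with $x^j$ now yields

$$a_jt_j=-\langle y^j,J_Sx^j\rangle+o(t_j^2).\tag{3.6}$$

Hence $a_j=O(t_j)$, and (3.5) gives $J_S^{\mathsf T}y^j=O(t_j)$. We can therefore write

$$y^j=\hat y^j+\eta^j,\qquad \hat y^j\in Y_S,\qquad \eta^j=O(t_j).$$

It follows that $\bar y\in\Lambda$. Moreover, $\langle y^j,J_Sx^j\rangle=\langle\eta^j,J_Sx^j\rangle=O(t_j^3)$, so (3.6) improves to $a_j=o(t_j)$. Divide (3.5) by $t_j$ and let $\eta^j/t_j\to\bar\eta$. Together with $J_Sx^j=O(t_j^2)$, this gives

$$H(\bar y)h+J_S^{\mathsf T}\bar\eta=0,\qquad J_Sh=0.\tag{3.7}$$

*Step 3: the limit multiplier is critical.* Let $V=\{i\mid A_ih<0\}$. By (2.2), $V\subset W$, and by (3.7), $V\cap S=\emptyset$. Thus $h\in X_V\subset\operatorname{Ker}J_S$. By (3.7), $H(\bar y)[h,\xi]=0$ for all $\xi\in X_V$. So $\bar y$ is critical, and

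$$|Z(\bar y)|+\kappa(\bar y)\le\delta.$$

The complement of $S$ lies in $Z(\bar y)$, whence $m-|S|\le\delta$. The subspace $\operatorname{Ker}J_S$ has codimension at most $|Z(\bar y)|$ in $X_{Z(\bar y)}$. Restricting a form to a subspace raises its nullity by at most the codimension. Hence $H(\bar y)$ has nullity at most $\delta$ on $\operatorname{Ker}J_S$.

The nullity of $M(\bar y,0)$ is this nullity plus $\dim Y_S$, so it is at most $2\delta$. A symmetric matrix has a nonsingular principal submatrix of order equal to its rank. Let $I$ be the complementary set of indices for such a submatrix of $M(\bar y,0)$. Then $|I|\le2\delta$ and $\Delta(\bar y,0)\ne0$.

*Step 4: approximation.* The point $u^j=(x^j,\eta^j)=O(t_j)$ solves (3.2) with parameters

$$(\hat y^j,\nu_j)\to(\bar y,0),\qquad \sigma^j=(a_j,v_j,(u_i^j)_{i\in I})=O(t_j).$$

Put $s^j=\sigma^j/\Delta(\hat y^j,\nu_j)^2=O(t_j)$. Let $\hat u^j$ be the value of $\Delta\,(\omega_1+\dots+\omega_k)$ at $(\hat y^j,\nu_j,s^j)$. Then $\hat u^j=O(t_j)$. It solves the same system up to an error $O(t_j^{k+1})$, because the error is a fixed polynomial all of whose terms have degree greater than $k$ in $s$.

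The matrices $M_I(\hat y^j,\nu_j)$ have bounded inverses. On a ball of radius $O(t_j)$, the $R_i(\hat y^j,\cdot)$ have Lipschitz constants $O(t_j)$. Subtracting the two systems gives

$$|u^j-\hat u^j|\le O(t_j)|u^j-\hat u^j|+O(t_j^{k+1}).$$

Consequently $\hat x^j:=\Psi_{S,I}(\hat y^j,\nu_j,s^j)=x^j+O(t_j^{k+1})$. This sequence is $k$-admissible for $h$. By (3.4), $\varphi(\hat x^j)\le\varphi(\tilde x^j)+O(t_j^{k+1})$. Both $|\hat x^j|$ and $|\tilde x^j|$ lie between positive multiples of $t_j$, so the value of $\hat x^j$ is nonpositive (respectively, negative). □

**Theorem 3.3.** *Suppose that $\Lambda\ne\{0\}$. Given $c$ and $\gamma$, one can decide whether $T_k^-$ meets $U$, and whether $T_k^+$ meets $U$, in*

$$L\,(Nk)^{O(\delta)}\tag{3.8}$$

*operations. For rational input, $\ell^{O(1)}(Nk)^{O(\delta)}$ bit operations suffice. The same bounds hold for deciding membership in $(T_k^-)^*$ and in $(T_k^+)^*$.*

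*Proof.* First compute $\delta$ and $W$ by Lemma 2.5.

*The second-order test.* By Lemma 2.3 and homogeneity, $T_2^-$ meets $U$ if and only if some $h\in C$ satisfies

$$\langle c,h\rangle\ge1,\qquad\langle c,h\rangle^2-\gamma^2|h|^2\ge1,\qquad H(y)[h]^2+\sum_i\lambda_i\le0\ \ \forall y\in\Lambda.$$

Apply the theorems of Farkas and Carathéodory in $Y$. The last condition holds if and only if there are a set $P$ of at most $\dim Y$ indices and real numbers $\alpha_i$ such that

$$H(y)[h]^2+\sum_i\lambda_i+\sum_{i\in P}\alpha_i^2\lambda_i=0\qquad\forall y\in Y.$$

For fixed $P$, these are $\dim Y$ quadratic equations in $(h,\alpha)$. Use coordinates in $X_W$. Add squared slacks to the $|W|$ inequalities in (2.2) and to the two inequalities involving $c$. We obtain $N^{O(\delta)}$ systems, each of at most $2\delta+2$ quadratic equations. Lemma A.3 decides them in $N^{O(\delta)}$ operations. If one of them is solvable, both answers are affirmative by (2.1). Otherwise Theorem 3.2 applies.

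*Construction of the test mappings.* In $(y,\nu)$, the degree of $\Delta$ is at most $N$ and that of $M^\#$ is at most $N-1$. By induction, $\omega_j$ has degree at most $(2j-1)N$ in $(y,\nu)$. Indeed, the contribution of $R_i$ to $\omega_j$ in (3.3) has degree at most

$$(N-1)+(i-2)N+1+(2j-i)N=(2j-1)N.$$

Each test mapping $\Psi$ thus has degree at most $3kN$, and $\Gamma\circ\Psi$ has degree at most $3k^2N$. Polynomials of these degrees in $O(\delta)$ variables can be multiplied in $(Nk)^{O(\delta)}$ operations.

Compute $\Delta$ and $M^\#$ by interpolation. Then compute $\omega_1,\dots,\omega_k$ successively, discarding terms of degree greater than $k$ in $s$. Each monomial of $R_i$ or of $\Gamma$ needs $O(k)$ multiplications at each stage. Hence all the $\Psi$ and $\Gamma\circ\Psi$ are found within (3.8).

*The test of order $k$.* For a given $\Psi$, write $x=\Psi(\theta)$. The condition of Theorem 3.2 for $T_k^+$ is the sentence

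$$\exists\beta>0\ \ \forall\varepsilon>0\ \ \exists(\theta,t):\quad
\begin{cases}0<t<\varepsilon,\quad |x|^2=t^2,\quad\langle c,x\rangle\ge(\gamma+\beta)t,\\ |G_i(x)|\le\varepsilon t^k\ \ (i\le l),\quad F_i(x)\le\varepsilon t^k\ \ (i\le m).\end{cases}$$

For $T_k^-$, replace the last inequalities by $F_i(x)\le-\beta t^k$. Each sentence has three quantifier blocks, of sizes $1$, $1$ and $O(\delta)$. It involves $O(N)$ polynomials of degree $O(k^2N)$. Lemma A.2 decides it in $(Nk)^{O(\delta)}$ operations.

*Bit length.* For rational input, the bases of the subspaces and the coefficients of the determinants have bit length polynomial in $\ell$ and $N$. The induction used for the degrees also bounds the common denominator of $\omega_j$, and the sum of the absolute values of its coefficients, by $K^{2j-1}$, where $\log K$ is polynomial in $\ell$, $N$ and $k$. The bit bounds in Lemmas A.2 and A.3 complete the proof. □

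For analytic constraints and large $k$, Proposition 2.2 shows that Theorem 3.3 evaluates $T_D^*$ itself.

## 4. Optimality conditions

To problem (1.2) we associate the *extended system*, in which $F$ is replaced by $\hat F=(f-f(0),F)$. A hat marks the objects of sections 2 and 3 formed for this system. The nonzero elements of $\hat\Lambda$ are the Fritz John multipliers. At a Karush–Kuhn–Tucker point with independent constraint gradients, strict complementarity and a nonsingular reduced Hessian, $\hat\delta=1$.

**Theorem 4.1.** *Let $k\geq2$ and let $G'(0)$ be onto. Exactly one of the following holds.*

1. *$\hat T_k^+=\emptyset$. Then there is $\beta>0$ such that $f(x)\ge f(0)+\beta|x|^k$ for all $x\in D$ near $0$.*
2. *$\hat T_k^-\ne\emptyset$. Then $0$ is not a local minimizer.*
3. *$\hat T_k^-=\emptyset$ and $\hat T_k^+\ne\emptyset$. Then there are two problems with $C^k$ data and with the given Taylor polynomials of degree $k$, such that $0$ is a strict local minimizer of one and is not a local minimizer of the other.*

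*One can determine which case holds in $L(Nk)^{O(\hat\delta)}$ operations, and for rational input in $\ell^{O(1)}(Nk)^{O(\hat\delta)}$ bit operations.*

*Proof.* In the first case, compactness of the unit sphere gives $\beta>0$ with $\hat\varphi(x)\ge\beta|x|^k$ on $\{G=0\}$ near $0$. At a feasible $x\ne0$, this positive maximum is attained by $f(x)-f(0)$. In the second case, there are points arbitrarily close to $0$ with $G=0$ and $\hat\varphi<0$. They are feasible and have a smaller objective value.

In the third case, replace the data by their Taylor polynomials. Since $\hat T_k^+\neq\emptyset$, we have $\operatorname{Ker}B\ne\{0\}$. So the semialgebraic function

$$\psi(t)=\min\{\hat\varphi(x)\mid G(x)=0,\ |x|=t\}$$

is defined for small $t>0$. The limit of $\psi(t)/t^k$ exists in $[-\infty,\infty]$, and the two assumptions force it to be $0$. By Lemma A.1, $\psi(t)=o(t^{k+\beta})$ for some $\beta\in(0,1)$.

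The function $|x|^{k+\beta}$ is $C^k$, and its derivatives of order at most $k$ vanish at $0$. Adding it to $f$ and to all $F_i$ makes $\psi$ positive for small $t$, so $0$ becomes a strict local minimizer. Subtracting it makes $\psi$ negative, so $0$ is not a local minimizer.

For the algorithm, apply Lemma 2.5. If $\hat\Lambda=\{0\}$, there is $h$ with $\hat Ah<0$ and $Bh=0$, and the second case holds. Otherwise apply Theorem 3.3 to the extended system and the $2n$ open coordinate half-spaces. □

Theorem 3.2 also gives the structure of this optimality condition. The first case holds if and only if the second-order necessary condition $\hat T_2^-=\emptyset$ of [19] holds, and no test mapping for the coordinate half-spaces contains in its image a $k$-admissible sequence of nonpositive value. Beyond second order, only $O(\hat\delta)$ primal-dual variables have to be examined.

*Remark 4.1.* Let the data be analytic. If $0$ is a strict local minimizer, Proposition 2.2 for the extended system shows that the first case holds for large $k$. If $0$ is not a local minimizer and the strictly feasible points are dense in $D$ near $0$, curve selection shows that the second case holds for large $k$. The decisive order can, however, be exponential in $n$. For minimizing $x_n$ subject to $x_{i+1}=x_i^2$, $i<n$, it is $2^{n-1}$, although $\hat\delta=1$. Our bounds are polynomial in $k$, not in $\log k$.

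## 5. Comparisons and examples

Barvinok [4] and Grigoriev and Pasechnik [11] showed that a fixed number of quadratic equations can be handled in polynomial time in any dimension. The second-order test in Theorem 3.3 is a direct application of their work. The idea of solving for most primal variables in terms of multipliers, over all choices of a nonsingular minor, is also taken from [11].

In [11], the required corank bound is produced by deforming the quadratic forms. With higher-order terms present it has to come from an assumption, since testing local optimality of a single quartic form is NP-hard [20]. Steps 1–3 of the proof of Theorem 3.2 show that the assumption is needed only at critical multipliers.

For unconstrained problems, elimination of the nondegenerate variables is classical [9], and the same idea applies under linear independence of the constraint gradients. Minimization over small spheres is used in [3] to study extrema detected by Taylor polynomials, and in [12] to classify Karush–Kuhn–Tucker points of polynomial problems by computations in all $n$ variables. Ahmadi and Zhang [1] gave a polynomial-time test for unconstrained cubic polynomials. Their result allows any nullity and is not contained in ours. We know of no earlier polynomial bound for complete tests of arbitrary order under irregular constraints.

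The constraints of Example 4.1 in [14] have $\delta=1$. The next example shows why, for irregular problems of small degeneracy, it is not enough to reduce to the kernel of one Hessian.

**Example 5.1.** Let $x=(\xi,w)\in\mathbb R^d\times\mathbb C$, $d\ge2$. Put $\zeta=e^{2\pi\mathrm i/3}$ and $q(\xi)=\sum_j\alpha_j\xi_j^2$, where the $\alpha_j$ are distinct complex numbers of modulus one. Let $f$, $F_1$, $F_2$ equal

$$Q_a(x)=|\xi|^2-|w|^2+4\operatorname{Re}\big(\zeta^a(w^2-q(\xi))\big),\qquad a=0,1,2,$$

up to arbitrary terms of order three and higher. Then

$$\max_aQ_a\ge|\xi|^2-|w|^2+2|w^2-q(\xi)|\ge|\xi|^2-|q(\xi)|+|w^2-q(\xi)|\ge0.$$

The maximum vanishes exactly when $\xi$ lies on a coordinate axis and $w^2=q(\xi)$. So second-order conditions are inconclusive along $2d$ lines, which span the whole space.

For $\lambda$ in the unit simplex and $\beta=4\sum_a\lambda_a\zeta^a$,

$$\sum_a\lambda_aQ_a=\sum_j\big(1-\operatorname{Re}(\beta\alpha_j)\big)\xi_j^2+\operatorname{Re}(\beta w^2)-|w|^2.$$

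At most two coefficients in the sum over $j$ vanish, and the form in $w$ has eigenvalues $-1\pm|\beta|$. No multiplier has a positive semidefinite Hessian, and every Hessian has nullity at most $3$. Thus $\hat\delta\le5$, and Theorem 4.1 is polynomial in $d$ and $k$.

The hard instances in [20] have many weakly active constraints or a Hessian of large nullity. The term $|Z(y)|$ in Definition 2.4 is needed as well.

**Example 5.2.** Let $E$ be the adjacency matrix of a graph with $d$ vertices and clique number $c_0$. Consider

$$\min\Big\{a\tau^4-\langle(2E+\mathrm{Id})\xi,\xi\rangle\ \Big|\ \xi\ge0,\ \sum_j\xi_j\le\tau^2\Big\}.$$

The maximum of $\langle(2E+\mathrm{Id})\xi,\xi\rangle$ on the unit simplex is $2-1/c_0$ [8]. Hence the origin is a local minimizer if and only if $a\ge2-1/c_0$, which is NP-hard to decide.

Here $\dim\hat Y=2$ and $\hat W=\emptyset$. Up to scaling, the only critical multiplier is the one supported on the objective function. Its nullity is $1$, because $2E+\mathrm{Id}$ has odd determinant. The only large quantity in Definition 2.4 is its number of zero components, $d+1$.

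## 6. Further developments

### 6.1. Generic families

Irregular points cannot be removed from parametric problems by small perturbations. Their generic types have been classified for one parameter [16] and, for the constraints alone, for up to four parameters [13]. The next result needs no classification. Its last step follows the standard codimension argument for finite determinacy; cf. [22].

**Theorem 6.1.** *Let $l=0$, let $f$ and $F$ be $C^\infty$ functions of $(x,\tau)\in\mathbb R^n\times\mathbb R^p$, and put $k=2p+2$. For almost every polynomial mapping $\pi:\mathbb R^n\to\mathbb R^{m+1}$ of degree at most $k$, the problems with data $(f,F)(\cdot,\tau)+\pi$ have the following property. For every $\tau$ and every feasible point, $\hat\delta\le p+1$ and the third case of Theorem 4.1 does not occur. Consequently, local optimality is decided from the Taylor coefficients in $(Nk)^{O(p+1)}$ operations.*

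*Proof.* There are finitely many possible active sets, so we may fix one and assume that all $m$ constraints are active. Let $\mathcal P$ be the space of $(m+1)$-tuples of polynomials of degree at most $k$ without constant terms, and put $d=n-m$. The exceptional subset of $\mathcal P$, where one of the two assertions fails, is semialgebraic. We claim that its codimension exceeds $d+p$.

First, the condition $\dim\hat Y=r\ge1$, when it can hold, has codimension $r(d-1+r)\ge d-1+r$. This disposes of $r\ge p+2$.

Second, consider tuples having a nonzero multiplier $y$ with $z$ zero components and $\kappa(y)=\kappa$. After normalization, $y$ depends on $m-z$ parameters. For fixed $y$, the equation $\hat J^{\mathsf T}y=0$ imposes $n$ conditions on the first derivatives. For fixed $y$ and $\hat J$, the nullity imposes $\kappa(\kappa+1)/2\ge\kappa$ conditions on the second derivatives. The codimension is thus at least $d+z+\kappa$, which disposes of $z+\kappa>p$. Since $|\hat W|\le z$ for every nonzero multiplier, the remaining tuples have $\hat\delta\le p+1$.

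The same count shows that $\mathcal W_0=\{\hat\Lambda\ne\{0\}\}$ has codimension at least $d$. For $1\le j\le p+1$, let $\mathcal W_j$ be the set of tuples with

$$\liminf_{x\to0}\hat\varphi(x)/|x|^{2j}=0.$$

Then $\mathcal W_j\subset\mathcal W_{j-1}$. Adding $a|x|^{2j}$ to all components preserves $\mathcal W_{j-1}$ and shifts this lower limit by $a$. So $\mathcal W_{j-1}$ is a union of parallel lines, each meeting $\mathcal W_j$ at most once. Hence $\mathcal W_{p+1}$ has codimension at least $d+p+1$. It is exactly the set where the third case occurs, and the claim follows.

Now restore the constant terms. Activity of the constraints adds $m$ conditions, so the exceptional set $\mathcal E$ of Taylor polynomials has codimension greater than $n+p$. An exceptional $\pi$ is a smooth function of a triple $(x,\tau,P)\in\mathbb R^{n+p}\times\mathcal E$: subtract from $P$ the Taylor polynomial of the unperturbed data at $(x,\tau)$, and translate. These triples form finitely many manifolds of dimension smaller than that of the space of all $\pi$. Their image has measure zero.

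Finally, $L\le(m+1)(n+1)^k$, and Theorem 4.1 gives the operation count. □

### 6.2. Optimality of the exponent

The reduction below encodes discrete choices by points on a strictly convex curve, a device familiar from parameterized computational geometry [17].

**Theorem 6.2.** *Unless the exponential time hypothesis fails, local optimality cannot be decided in $\ell^{o(\hat\delta)}$ bit operations. This holds even for problems with rational quadratic data, $l=0$, and one of the first two cases of Theorem 4.1 valid for $k=2$.*

*Proof.* Take $d$ lists of integers $a_{i1},\dots,a_{iM}$ as in Lemma A.4. Put $r=3d+1$, and split $\mathbb R^r$ into $d$ blocks of length three and one last coordinate. Let $b_{ij}$ have $(1,j,j^2)$ in block $i$, zeros in the other blocks, and last coordinate $a_{ij}$. For $w\in\mathbb R^{d+1}$, let $q(w)$ have $(w_0^2,w_0w_i,w_i^2)$ in block $i$ and last coordinate $0$. A solution $j_1,\dots,j_d$ of the instance gives

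$$q(1,j_1,\dots,j_d)=\sum_ib_{ij_i}.\tag{6.1}$$

Put $a=1+\max|a_{ij}|$ and $\varepsilon=(K_0d^2M^3a)^{-1}$, where $K_0$ is a large absolute constant. We claim that the instance is solvable if, for some $w\ne0$, the vector $q(w)$ is a nonnegative combination of vectors each within $\varepsilon$ of some $b_{ij}$.

Indeed, after scaling,

$$q(w)=\sum_{i,j}\alpha_{ij}b_{ij}+O(d\varepsilon),\qquad \alpha_{ij}\ge0,\qquad\sum_{i,j}\alpha_{ij}=d.$$

The first coordinates of the blocks show that $\sum_j\alpha_{ij}=1+O(d\varepsilon)$ for each $i$. In each block of $q(w)$, the product of the outer coordinates is the square of the middle one. Therefore

$$\sum_{j<j'}\alpha_{ij}\alpha_{ij'}(j-j')^2=O(dM^2\varepsilon).$$

The largest weight $\alpha_{ij_i}$ in block $i$ is at least $1/(2M)$, so the others sum to $O(dM^3\varepsilon)$. The last coordinate gives $|\sum_ia_{ij_i}|=O(d^2M^3a\varepsilon)<1$. This proves the claim.

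Enumerate the vectors $b_{ij}\pm\frac\varepsilon2e_\iota$, where $e_1,\dots,e_r$ is the standard basis. Add $\vartheta(1,\nu,\dots,\nu^{r-1})$ to the $\nu$th of them. Every $r\times r$ minor is then a nonzero polynomial in $\vartheta$, because its leading coefficient is a Vandermonde determinant. By Cauchy's root bound, a sufficiently small $\vartheta>0$ of polynomial bit length ensures the following:

- any $r$ of the vectors are linearly independent;
- each vector is within $\varepsilon$ of its $b_{ij}$;
- each $b_{ij}$ is interior to the cone $K$ that the vectors generate.

Let $\mathcal B$ be the matrix with these columns. Choose a right inverse $P$ of $\mathcal B$ and an injective matrix $\mathcal A$ with $\operatorname{Im}\mathcal A=\operatorname{Ker}\mathcal B$. Define

$$\hat F(\xi,w)=\mathcal A\xi-Pq(w),$$

and take the first component as the objective function.

Then $\hat Y=\operatorname{Im}\mathcal B^{\mathsf T}$ has dimension $r$, and $\hat\Lambda=\mathcal B^{\mathsf T}K^*$. The sum of the first coordinates of the blocks is positive on every column of $\mathcal B$. Hence $\hat W=\emptyset$ and $\hat C=\{\xi=0\}$. A nonzero multiplier has $z\le r-1$ zero components, and its nullity is at most $\dim X_{Z(y)}\le z+d+1$. Thus $\hat\delta\le7d+1$.

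For $h=(0,w)$, the Hessian form of the multiplier $\mathcal B^{\mathsf T}g$ equals $-2\langle g,q(w)\rangle$. Lemma 2.3 gives

$$\hat T_2^-=\{(0,w)\mid q(w)\in\operatorname{int}K\},\qquad \hat T_2^+=\{(0,w)\mid w\ne0,\ q(w)\in K\}.$$

If the instance is solvable, then $\hat T_2^-\ne\emptyset$ by (6.1). If it is not, then $\hat T_2^+=\emptyset$ by the claim. The reduction takes polynomial time, so Lemma A.4 completes the proof. □

Theorem 4.1 uses only $O(n)$ dual cone tests. The exponent in Theorem 3.3 is therefore optimal in the same sense.

## Appendix. Auxiliary results

**Lemma A.1** (see [7]). *A point in the closure of a subanalytic set is the endpoint of an analytic arc that otherwise lies in the set. A bounded subanalytic function of $t>0$ with graph subanalytic near $t=0$ either vanishes for small $t$ or is asymptotic to $at^\alpha$, with $a\ne0$ and $\alpha$ rational. If $g_1,g_2$ are continuous subanalytic functions on a compact subanalytic set and $g_1^{-1}(0)\subset g_2^{-1}(0)$, then $|g_2|^a\le K|g_1|$ for some $a,K>0$.*

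**Lemma A.2** (see [5]). *Consider $s$ real polynomials of degree at most $d\geq2$. If they depend on $q$ variables, their realizable sign patterns can be listed in $(sd)^{O(q)}$ operations. A prenex sentence built from them, with three quantifier blocks of sizes $q_1,q_2,q_3$, can be decided in $(sd)^{O(q_1q_2q_3)}$ operations. For rational coefficients, the same bounds hold for bit operations, up to a factor polynomial in the bit length.*

**Lemma A.3** (see [11]). *Solvability of $r$ real polynomial equations of degree at most two in $n$ variables can be decided in $(n+1)^{O(r)}$ operations. For rational coefficients, the same bound holds for bit operations, up to a factor polynomial in the bit length.*

**Lemma A.4** (see [21]). *Assume the exponential time hypothesis, that 3-SAT in $n$ variables cannot be decided in time $2^{o(n)}$. Given $d$ lists of $M$ integers $a_{ij}$ with $O(d\log M)$ bits each, one cannot decide in time $M^{o(d)}$ whether $\sum_ia_{ij_i}=0$ for some $j_1,\dots,j_d$.*
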